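\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Rc}{{\mathcal R}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Wc}{{\mathcal W}}
\newcommand{\Zc}{{\mathcal Z}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\Ssf}{{\mathsf S}}
\newcommand{\Mr}{{\mathsf M}^{\mathrm{relay}}}
\newcommand{\Mus}{{\mathsf M}^{\mathrm{user}}}
\newcommand{\Lv}{{\mathbf L}}
\newcommand{\Pv}{{\mathbf P}}
\newcommand{\Qv}{{\mathbf Q}}
\newcommand{\CZY}{\Cc_{\mathrm{ZY}}}
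\newcommand{\CW}{\Cc_{\mathrm{WTPJ}}}

\begin{document}

\title{A Short Proof of a Server Load Comparison for Combination
Networks with Cache-aided Relays and Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching uses content stored in advance to make one transmission
serve several users. In a combination network, a server reaches
$\binom{\Hsf}{\rsf}$ users through $\Hsf$ relays, with one user attached
to each set of $\rsf$ relays. For the case where relays and users both
have caches, Wan, Tuninetti, Piantanida and Ji designed a centralized
scheme and stated that its max-link load from the server to the relays
never exceeds that of the scheme of Zewail and Yener. This paper proves
their theorem in a few lines, for all network parameters and cache
sizes. Both schemes are taken with memory sharing, including with the
trivial placement in which the users store the whole library. The proof
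rests on one observation: when the relay caches are empty and the coded
caching gain is $g$, a coded symbol is stored by $g-1$ users but is
useful to all the users of some relay. This replaces an earlier
comparison of alternating binomial sums.
\end{abstract}

\section{Introduction}

\subsection{Shared Link Networks}
Caches allow a network to move part of its traffic to quiet hours. In
the model of Maddah-Ali and Niesen (MAN)~\cite{MAN}, a server holding
$\Nsf$ files broadcasts to $\Ksf$ users. The caches are filled in a
{\it placement phase}, before the demands are known, and the demands
are met in a {\it delivery phase}. The MAN scheme stores each subfile
at $g-1$ users, so that an XOR of $g$ subfiles serves $g$ users at
once. For this {\it coded caching gain} $g$, each user must store a
fraction $(g-1)/\Ksf$ of the library.

\subsection{Combination Networks}
In a {\it combination network}, $\Hsf$ relays lie between the server
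and $\Ksf=\binom{\Hsf}{\rsf}$ users, and each relay serves
$\Ksf_1=\binom{\Hsf-1}{\rsf-1}$ of them. Schemes with uncoded placement
at the users were studied in~\cite{Ji,WanUncoded,Yan}. Zewail and Yener
(ZY)~\cite{ZY,ZYlong} precoded the files with a maximum distance
separable (MDS) code and ran one MAN scheme per relay, which gives gain
$g$ with memory fraction $(g-1)/\Ksf_1$. The asymmetric coded placement
of~\cite{ITA} instead assigns a single coded symbol to each set of
$g-1$ users with a common relay, however many common relays the set
has.

\subsection{Beyond End-user Caches}
The ZY scheme also allows caches at the relays. Wan, Tuninetti,
Piantanida and Ji (WTPJ)~\cite{WTPJ} extended the placement
of~\cite{ITA} to that setting, letting the relays supply side
information with which the users decode the server's messages. Their
main result~\cite[Theorem~1]{WTPJ} says that their server-to-relay load
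is at most that of the ZY scheme.

No proof is written out in~\cite{WTPJ}, which refers to~\cite{ITA} for
the comparison without relay caches. The only earlier argument we know
of is therefore that of~\cite[Corollary~1]{ITA}, which compares the
memories needed for the same gain. It counts the symbols and the
multicast messages by inclusion--exclusion, and then estimates a ratio
of two alternating sums. As printed, this estimate points in the wrong
direction (Remark~\ref{rem:earlier}), although the memory inequality it
aims at is true.

\subsection{Contributions}
We prove~\cite[Theorem~1]{WTPJ} for all parameters and cache sizes,
with the trivial full-library placement counted in both schemes. The
proof does not evaluate the number of symbols or of messages. It bounds
from below the number of users to whom one symbol is useful, and
concludes that each nontrivial ZY corner point lies on a segment
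between two WTPJ points.

The schemes are due to~\cite{ZY,ITA,WTPJ}. We describe them and check
their loads so that no lemma has to be imported. The equality
in~\eqref{eq:count} below is~\cite[eq.~(24)]{ITA}. Our contribution is
to pair it with the inequality in~\eqref{eq:count}, an incidence count
of the kind used by Sperner~\cite{Sperner} for what is now called the
local LYM inequality.

\section{System Model and Related Results}
Section~\ref{sub:notation} fixes the notation, which follows~\cite{WTPJ},
and Section~\ref{sub:model} gives the model.
Section~\ref{sub:asym} recalls the coded symbols of~\cite{ITA}.

\subsection{Notation Convention}
\label{sub:notation}
We write $[a:b]=\{a,\ldots,b\}$ and $[n]=[1:n]$, and use $\oplus$ for
bit-wise XOR. We set $\binom{a}{b}=0$ unless $0\le b\le a$. For
integers $1\le\rsf\le\Hsf$, let $\Ksf_a:=\binom{\Hsf-a}{\rsf-a}$ and
$\Ksf:=\Ksf_0$. Note that $\Ksf/\Hsf=\Ksf_1/\rsf$.

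\subsection{System Model}
\label{sub:model}
The server holds files $F_1,\ldots,F_{\Nsf}$ of $\Bsf$ bits each and
has a link to each of $\Hsf$ relays. For every set of $\rsf$ relays
there is one user, linked to exactly those relays. All links are
error-free and orthogonal. Let $\Hc_k$ be the set of relays of user
$k$, and $\Uc_h$ the set of users of relay $h$. Any $a$ relays have
$\Ksf_a$ users in common; in particular $|\Uc_h|=\Ksf_1$. The common
relays of a set $\Wc\subseteq[\Ksf]$ form the set
\[
\Rc_{\Wc}:=\{h\in[\Hsf]:\Wc\subseteq\Uc_h\}.
\]
Every permutation of the relays induces a symmetry of the network.
These symmetries are transitive on the relays and on the users.

Each relay caches at most $\Mr\Bsf$ bits and each user at most
$\Mus\Bsf$ bits. User $k$ then requests $F_{d_k}$, the demands are
revealed to all nodes, and each user must decode from its cache and
its incoming links. The {\it load} $\Rsf$ is the largest number of bits
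on a server-to-relay link, for the worst demands, divided by $\Bsf$.
As usual, $\Bsf$ is taken large and divisible enough for all the MDS
codes and partitions below to exist. We normalize the memories as
\[
x:=\rsf\Mr/\Nsf,\qquad y:=\Mus/\Nsf .
\]

A scheme has finitely many corner points $(x,y,\Rsf)$ and achieves
their convex hull $\Cc$ by memory sharing. Since memory may be left
unused, its load at $(x,y)$ is
\begin{equation}
\min\{\Rsf:(x',y',\Rsf)\in\Cc,\ x'\le x,\ y'\le y\}.
\label{eq:envelope}
\end{equation}

Both schemes considered here include the {\it zero-load points}
\begin{equation}
(1,0,0),\qquad (1,1,0),\qquad (0,1,0).
\label{eq:zero}
\end{equation}
At the first, relay $h$ stores the $h$-th symbol of an $(\Hsf,\rsf)$
MDS encoding of each file. At the other two, every user stores the
whole library.\footnote{In the list of corner points of the WTPJ scheme
in~\cite{WTPJ}, this placement appears only at $(1,1,0)$. It never
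reads the relay caches, so it also gives $(0,1,0)$. The theorem
of~\cite{WTPJ} must be read in this way: the ZY load vanishes at
$(x,y)=(0,1)$, while the listed points with $x=0$ all have positive
load.}

\subsection{Asymmetric Coded Placement in~\cite{ITA}}
\label{sub:asym}
Fix a gain $g\in[\Ksf_1]$ and let
\[
\Zc_g:=\{\Wc\subseteq[\Ksf]:|\Wc|=g-1,\ \Rc_{\Wc}\ne\emptyset\}.
\]
We say that user $k$ {\it collects} $\Wc\in\Zc_g$ if
$\Wc\cup\{k\}\subseteq\Uc_h$ for some relay $h$. Define
\begin{align*}
\Ssf_1(g)&:=|\{\Wc\in\Zc_g:k\text{ collects }\Wc\}|,\\
\Ssf_2(g)&:=|\{\Wc\in\Zc_g:k\in\Wc\}|.
\end{align*}
By symmetry, neither number depends on $k$.\footnote{Inclusion--exclusion
over $\Hc_k$ gives
$\Ssf_1(g)=\sum_{a=1}^{\rsf}(-1)^{a-1}\binom{\rsf}{a}\binom{\Ksf_a}{g-1}$
and
$\Ssf_2(g)=\sum_{a=1}^{\rsf}(-1)^{a-1}\binom{\rsf}{a}\binom{\Ksf_a-1}{g-2}$,
so these are the numbers with the same names in~\cite{WTPJ}. Our proof
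does not use the two formulas.}
Each file $F_i$ is encoded by a $(|\Zc_g|,\Ssf_1(g))$ MDS code into
symbols $f_{i,\Wc}$, $\Wc\in\Zc_g$, of $\Bsf/\Ssf_1(g)$ bits each. Thus
user $k$ can decode $F_{d_k}$ once it has $f_{d_k,\Wc}$ for all the
sets $\Wc$ that it collects.

\section{Combination Networks with Cache-aided Relays and Users}
Sections~\ref{sub:ZY} and~\ref{sub:WTPJ} recall the two schemes, and
Section~\ref{sub:proof} compares them. For $g\in[\Ksf_1]$ we use the
affine map
\[
\Lv_g(y):=\Big(0,\ y,\ \frac{\Ksf_1(1-y)}{\rsf g}\Big),
\]
which describes the points with gain $g$ and empty relay caches. Note
that $\Lv_g(1)=(0,1,0)$ for every $g$.

\subsection{The ZY Scheme in~\cite{ZY}}
\label{sub:ZY}
Each file is encoded by an $(\Hsf,\rsf)$ MDS code. The $h$-th symbols,
of $\Bsf/\rsf$ bits each, are placed at the $\Ksf_1$ users of relay $h$
and delivered through that relay by the MAN scheme with gain $g$. This
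takes memory $y=(g-1)/\Ksf_1$ and gives load
$\frac{1}{\rsf}\binom{\Ksf_1}{g}/\binom{\Ksf_1}{g-1}
=\frac{\Ksf_1-g+1}{\rsf g}$. The resulting corner points are
\[
\Qv_g:=\Lv_g\Big(\frac{g-1}{\Ksf_1}\Big),\qquad g\in[\Ksf_1].
\]
Let $\CZY$ be the convex hull of these points and those
in~\eqref{eq:zero}. The points with relay memory
in~\cite[Theorem~1]{ZYlong} belong to $\CZY$: each mixes a point
$(1,y',0)$, $y'\in[0,1]$, with some $\Qv_g$ or with $(0,1,0)$.

\subsection{The WTPJ Scheme in~\cite{WTPJ}}
\label{sub:WTPJ}
Take the symbols of Section~\ref{sub:asym} and a parameter
$\epsilon\in[0,1/q_g]$, where $q_g:=\max_{\Wc\in\Zc_g}|\Rc_{\Wc}|$.

\paragraph*{Placement phase}
The relays in $\Rc_{\Wc}$ store disjoint parts of $f_{i,\Wc}$, each a
fraction $\epsilon$ of the symbol. Every user in $\Wc$ stores the rest.
The memories are therefore
\[
x=\frac{\epsilon\rsf\binom{\Ksf_1}{g-1}}{\Ssf_1(g)},\qquad
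y=\frac{\Ssf_2(g)-\epsilon\rsf\binom{\Ksf_1-1}{g-2}}{\Ssf_1(g)}.
\]
Call a bit {\it local} to a user if it is stored by that user or by one
of its relays. All of $f_{i,\Wc}$ is local to each user in $\Wc$.

\paragraph*{Delivery phase}
The relays send each user the local bits it needs, at no cost to the
server. Consider a set $\Jc$ of $g$ users with $\Rc_{\Jc}\ne\emptyset$.
For $k\in\Jc$, let $\Gc_{k,\Jc}$ be the part of
$f_{d_k,\Jc\setminus\{k\}}$ that is not local to $k$. Since
$\Rc_{\Jc\setminus\{k\}}\cap\Hc_k=\Rc_{\Jc}$, this part is a fraction
$1-\epsilon|\Rc_{\Jc}|$ of a symbol for every $k\in\Jc$. The server
splits $\bigoplus_{k\in\Jc}\Gc_{k,\Jc}$ equally among the relays in
$\Rc_{\Jc}$, which forward the pieces to the users in $\Jc$. User $k$
recovers $\Gc_{k,\Jc}$, because the other terms are local to it. After
this is done for all $\Jc$, user $k$ has $f_{d_k,\Wc}$ for every $\Wc$
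that it collects, and decodes $F_{d_k}$.

\paragraph*{Max-link load}
The symbols of $F_{d_k}$ collected by user $k$ have $\Bsf$ bits in
total. They contain all the coded bits of this file that are local to
$k$. There are $(x+y)\Bsf$ such bits, since the user and its $\rsf$
relays store disjoint parts. The remaining $(1-x-y)\Bsf$ bits form the
parts $\Gc_{k,\Jc}$. Each bit sent by the server serves $g$ users, and
by symmetry its $\Hsf$ links carry equal amounts. Hence
\[
\Rsf=\frac{\Ksf(1-x-y)}{\Hsf g}=\frac{\Ksf_1(1-x-y)}{\rsf g}.
\]

The WTPJ scheme achieves the convex hull $\CW$ of three groups of
points:
\begin{enumerate}
\item those with $\epsilon=0$, namely
\[
\Pv_g:=\Lv_g\Big(\frac{\Ssf_2(g)}{\Ssf_1(g)}\Big),\qquad g\in[\Ksf_1];
\]
\item those with $\epsilon=1/q_g$, for $g\in[2:\Ksf_2+1]$;\footnote{This
range leaves $[\Ksf_1]$ only in the one-user network $\rsf=\Hsf\ge2$.
There $g=2$, and the same placement gives the point $(1,0,0)$.}
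\item the zero-load points~\eqref{eq:zero}.
\end{enumerate}

\subsection{Comparison of the Two Schemes}
\label{sub:proof}
A small network already shows the whole argument.

\begin{example}[$\Hsf=4$, $\rsf=2$, $g=2$]
\label{ex:small}
Here $\Ksf=6$, $\Ksf_1=3$, and
\begin{align*}
&\Uc_1=\{1,2,3\},\quad \Uc_2=\{1,4,5\},\\
&\Uc_3=\{2,4,6\},\quad \Uc_4=\{3,5,6\}.
\end{align*}
The set $\{1\}$ has one member and is collected by the five users in
$\Uc_1\cup\Uc_2$. The same holds for every singleton, so
$\Ssf_2(2)/\Ssf_1(2)=1/5$ and $\Pv_2=(0,\frac15,\frac35)$. The ZY point
$\Qv_2=(0,\frac13,\frac12)$ has a lower load but uses more memory.
Spending the difference in memory on the full-library placement
reproduces it exactly:
\[
\Qv_2=\tfrac56\,\Pv_2+\tfrac16\,(0,1,0).
\]
For such a mixture to exist, it is enough to know that each singleton
is collected by at least three users.
\end{example}

\begin{thm}[{\cite[Theorem~1]{WTPJ}}]
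\label{thm:main}
Let $1\le\rsf\le\Hsf$ and $\Nsf\ge1$. For the two schemes defined
above, both including the zero-load points~\eqref{eq:zero}, we have
$\CZY\subseteq\CW$. Hence, for every $(\Mr,\Mus)\in[0,\Nsf]^2$, the
server-to-relay load of the WTPJ scheme is at most that of the ZY
scheme.
\end{thm}

\begin{proof}
Fix $g\in[\Ksf_1]$. Each $\Wc\in\Zc_g$ has exactly $g-1$ members. It is
collected by at least $\Ksf_1$ users, because it lies in some $\Uc_h$
and every user in that $\Uc_h$ collects it. Summing over $\Wc$ gives
\begin{equation}
\Ksf\,\Ssf_2(g)=(g-1)|\Zc_g|,\qquad
\Ksf\,\Ssf_1(g)\ge\Ksf_1|\Zc_g|.
\label{eq:count}
\end{equation}
As $\Zc_g$ is nonempty, it follows that
\begin{equation}
\frac{\Ssf_2(g)}{\Ssf_1(g)}\le\frac{g-1}{\Ksf_1}<1.
\label{eq:order}
\end{equation}
The affine map $\Lv_g$ sends these three numbers to $\Pv_g$, $\Qv_g$
and $(0,1,0)$. So $\Qv_g$ lies on the segment from $\Pv_g$ to
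$(0,1,0)$, and therefore in $\CW$. The other corner points of $\CZY$
are the points~\eqref{eq:zero}, which are in $\CW$ as well. Thus
$\CZY\subseteq\CW$, and the load inequality follows
from~\eqref{eq:envelope}.
\end{proof}

\begin{rem}[Strictness]
\label{rem:strict}
For $g\in[2:\Ksf_1]$, the first inequality in~\eqref{eq:order} is strict
exactly when $g\le\Ksf_2+1$, as stated in~\cite[Corollary~1]{ITA}.
Indeed, $\Ksf_1\ge2$ forces $\rsf<\Hsf$, so the sets $\Uc_h$ are
distinct. The users who collect $\Wc$ form the set
$\bigcup_{h\in\Rc_{\Wc}}\Uc_h$, which has more than $\Ksf_1$ elements
if and only if $|\Rc_{\Wc}|\ge2$. Such a $\Wc\in\Zc_g$ exists if and
only if $g-1\le\Ksf_2$.
\end{rem}

\begin{rem}[The earlier argument]
\label{rem:earlier}
In our indexing, the proof of Corollary~1 in the arXiv version
of~\cite{ITA} deduces the memory inequality from
\[
|\Zc_{g+1}|/|\Zc_g|\le(\Ksf_1-g+1)/g .
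\]
It obtains this by expanding both cardinalities as alternating sums
and replacing a factor $\Ksf_a-g+1$ by $\Ksf_1-g+1$ in every term of
the numerator, whatever its sign~\cite[eqs.~(29)--(32)]{ITA}. The
displayed inequality fails in Example~\ref{ex:small}, where its two
sides are $12/6$ and $1$. What the corollary needs is the reverse
inequality. This is equivalent to the inequality in~\eqref{eq:count},
since $\Ksf\,\Ssf_1(g)=(g-1)|\Zc_g|+g|\Zc_{g+1}|$.
\end{rem}

\section{Numerical Comparisons and Conclusions}
Table~\ref{tab:num} illustrates the proof for $\Hsf=5$ and $\rsf=3$, the
network of the examples in~\cite{WTPJ}, where $\Ksf=10$, $\Ksf_1=6$ and
$\Ksf_2=3$. The quantity $u_g:=\Ksf\,\Ssf_1(g)/|\Zc_g|$ is the average
number of users who collect a set. By~\eqref{eq:count}, the memory
fraction at $\Pv_g$ is $(g-1)/u_g$, which is the MAN formula with $u_g$
in place of the number of users. The saving over the ZY scheme
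disappears from $g=5$ on, in agreement with Remark~\ref{rem:strict}.

\begin{table}[t]
\centering
\caption{User memory fraction $y$ for gain $g$, with $\Hsf=5$,
$\rsf=3$ and empty relay caches.}
\label{tab:num}
\begin{tabular}{ccccccc}
\toprule
$g$ & $|\Zc_g|$ & $\Ssf_1(g)$ & $\Ssf_2(g)$ & $u_g$ & WTPJ & ZY\\
\midrule
2 & 10 & 10 & 1  & 10     & $1/10$ & $1/6$\\
3 & 45 & 36 & 9  & 8      & $1/4$  & $1/3$\\
4 & 90 & 57 & 27 & $19/3$ & $9/19$ & $1/2$\\
5 & 75 & 45 & 30 & 6      & $2/3$  & $2/3$\\
6 & 30 & 18 & 15 & 6      & $5/6$  & $5/6$\\
\bottomrule
\end{tabular}
\end{table}

In summary, the comparison theorem of~\cite{WTPJ} follows from
$u_g\ge\Ksf_1$ and one memory-sharing step. The second group of WTPJ
points, where the relays supply side information, is not needed for
the theorem, since adding it can only enlarge $\CW$.

\end{document}
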